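\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hfill$\triangle$\par\medskip}
\def\R{\mathbb R}
\def\Q{\mathbb Q}
\def\N{\mathbb N}
\def\Rae{\R_{\rm an,exp}}
\def\ox{\bar x}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\dd{\delta}
\def\id{{\rm id}}
\def\dist{{\rm dist}}
\def\cH{{\cal H}}
\def\cK{{\cal K}}
\def\cL{{\cal L}}
\def\cN{{\cal N}}
\def\fn{\mathfrak n}
\def\fs{\mathfrak s}
\def\fc{\mathfrak c}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}
\begin{center}
{\bf SUPERLINEAR CONVERGENCE FOR LOG-EXP-ANALYTIC\\
EQUATIONS AND MINIMIZATION PROBLEMS UNDER\\
H\"OLDER CONTINUITY AND A H\"OLDER ERROR BOUND}
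\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.} We study nonsmooth equations and minimization problems on a box whose data are definable in the structure $\Rae$, which is generated by the globally subanalytic functions, the exponential, and the logarithm. We construct one deterministic Newton-type algorithm that uses only exact function values. It converges R-superlinearly, with every evaluation counted, on each such problem that is H\"older continuous and satisfies a H\"older error bound. Lipschitz continuity, semismoothness, convexity, and isolatedness of solutions are not needed, and neither the exponents nor the optimal value are known to the algorithm. In particular, the result covers all H\"older continuous, metrically regular, definable equations. If either H\"older condition is dropped, then no deterministic method using only function values has superlinearly convergent iterates on the whole class. Without H\"older continuity this is so even for mappings of the plane with a Lipschitzian inverse. The convergence theorem is asymptotic and does not bound the length of the initial phase.\medskip

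\noindent{\bf Key words.} nonsmooth equations, Newton's method, metric regularity, o-minimal structures, error bounds, superlinear convergence\medskip

\noindent{\bf AMS subject classification.} 49J53, 65H10, 90C56, 03C64}

\section{Introduction}

The main attraction of Newton's method for a system of equations
\begin{equation}\label{eq}
H(x)=0
\end{equation}
is its superlinear convergence. Kummer \cite{Ku} and Qi and Sun \cite{QS} showed that this property survives for Lipschitzian mappings that are semismooth and have nonsingular generalized Jacobians. Many mappings of interest, such as those built from eigenvalues or roots of polynomials, are not Lipschitzian. With them in mind, Hoheisel, Kanzow, Mordukhovich, and Phan \cite{HKMP} introduced the iteration
\begin{equation}\label{gn}
-H(x^k)\in DH(x^k)(x^{k+1}-x^k)
\end{equation}
with the graphical derivative $DH$ of a continuous mapping. They proved superlinear convergence under metric regularity and two approximation conditions. These conditions exclude even very simple singularities. The function
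\begin{equation}\label{ex}
H(x)=x^{1/3}\log(1/|x|),\qquad H(0)=0,
\end{equation}
is H\"older continuous, one-to-one, and metrically regular around the origin, but \eqref{gn} gives $x^{k+1}=(-2+o(1))x^k$ there.

It is thus natural to ask which nonsmooth equations can be solved superlinearly by {\em some} method. The usual way to exclude pathologies is to assume definability in an o-minimal structure. The standard choice in optimization is $\Rae$. It contains semialgebraic functions, analytic functions restricted to compact boxes, real powers, exponentials, and logarithms, and it is closed under composition, inversion, and partial minimization. Bolte, Daniilidis, and Lewis \cite{BDL} proved that locally Lipschitzian definable mappings are semismooth. This answers the question in the Lipschitzian nonsingular case.

Outside this case the known results need additional structure. The semismooth$^*$ Newton method \cite{GO} requires a point of the graph within $O(\|x^k-\ox\|)$ of $(\ox,0)$, and evaluating a non-Lipschitzian $H$ at $x^k$ need not supply one. Charisopoulos and Davis \cite{CD} obtain superlinear convergence for Lipschitzian semismooth functions with a linear error bound and a known optimal value. Davis and Jiang \cite{DJ} obtain a nearly linear rate for structured Lipschitzian functions with quadratic growth. Gebken and Ulbrich \cite{GU} allow higher orders of growth by means of higher-order cutting-plane models. For singular polynomial systems there are endgames based on Puiseux expansions \cite{MSW,KKZ}. Functions such as \eqref{ex} have no Puiseux expansion.\medskip

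We treat \eqref{eq} as the case $f=\|H\|$ of the problem
\begin{equation}\label{min}
\mbox{minimize }f(x)\mbox{ over }X:=[-1,1]^n,
\end{equation}
whose optimal value and solution set are denoted by $f^*$ and $\Omega$. Besides definability of $f$ in $\Rae$, we make two assumptions.
\begin{itemize}
\item[\bf(A1)] There are $C>0$ and $\theta\in(0,1]$ with $|f(x)-f(x')|\le C\|x-x'\|^\theta$ on $X$.
\item[\bf(A2)] There are $c>0$, $p\ge1$, and $x^\circ\in\Omega$ with $f(x)-f^*\ge c\,\dist(x;\Omega)^p$ for all $x\in X$ near $x^\circ$.
\end{itemize}
Our main result, Theorem~\ref{global}, provides {\em one} algorithm such that, for every such $f$, the best point $x^N$ found in $N$ evaluations satisfies
$$
\big(f(x^N)-f^*\big)^{1/N}\to0 .
$$
If (A2) holds at every point of $\Omega$, then also $\dist(x^N;\Omega)^{1/N}\to0$. Theorem~\ref{lower} shows that neither assumption can be dropped from the latter conclusion. We use exact function values and exact real arithmetic, including $\exp$ and $\log$, and we count only evaluations. The algorithm enumerates its own parameters. It shows what is possible and is not meant for implementation as it stands.

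The method encloses the solution in a curved box, which is a polynomial image of a box with side lengths $e^{-uw_i}$. Sampling at coarser scales and extrapolating, it predicts the values that would be seen if the box were centered exactly. Newton steps then match the observed values to the predicted ones. This system is usually singular. The key observation is that its invisible directions form a Lie algebra with a polynomial first integral. Hence one side of the box can always be shortened after a change of coordinates. A maximality argument shows that finitely many such {\em cuts} double the number of correct digits. The weighted coordinates are in the spirit of those used in sub-Riemannian geometry \cite{Be}, and the enumeration follows Levin's universal search \cite{Le}.

Section~2 collects the tools. Section~3 describes the algorithm and proves its local and global convergence. Section~4 shows that the assumptions are needed, Section~5 returns to equations, and Section~6 lists open questions. Throughout the paper, balls are open, ``definable'' means definable in $\Rae$ with real parameters, and $O(\cdot)$ refers to $u\to\infty$ unless stated otherwise. Composition of mappings is written as a product.

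\section{Tools of Tame Geometry}

The structure $\Rae$ is o-minimal \cite{DMM}. We freely use the standard consequences \cite{DM}: stability under first-order definitions, definable choice, $C^r$ cell decomposition, and the fact that a definable set containing no ball is nowhere dense. The germs at $+\infty$ of definable functions of one variable $u$ form a field $\cH$ closed under differentiation. Every germ has a limit in $[-\infty,\infty]$, and the derivative of a bounded germ tends to zero.

\begin{Lemma}\label{gen} {\bf(generic bounds on derivatives).}
Let $B\subset\R^n$ be a ball. Let $G(u,y)$ be definable with $G(u,y)=O(1)$ for each $y\in B$. Then there are a ball $B'\subset B$ and $u_1$ such that on $(u_1,\infty)\times B'$ the function $G$ is $C^2$ and $G$, $\partial_uG$, $\nabla_yG$, $\nabla^2_yG$ are bounded.
\end{Lemma}

\begin{proof}
Choose a definable function $t$ with $|G(u,y)|\le t(y)$ for $u\ge t(y)$. It is bounded on some ball. Thus a pointwise bound becomes uniform on a smaller ball. The same applies to an eventual sign and, by cell decomposition with $u$ as the last coordinate, to $C^3$ smoothness. Since $\partial_uG\to0$ pointwise, this settles $G$ and $\partial_uG$.

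Suppose that $\partial G/\partial y_i\to+\infty$ at all points of a ball. On a smaller ball this derivative is positive for all large $u$, and Fatou's lemma along a segment contradicts the boundedness of $G$. The limit $-\infty$ is excluded likewise. So the limit is finite on some ball, and the derivative is uniformly bounded on a smaller one. Repeating the argument for the first derivatives bounds the second ones.
\end{proof}

Call a germ {\em flat} if it is $O(e^{-Cu})$ for every $C$. Let $\Sigma:=\{z\in\mathbb C\mid|\arg z|\le\pi/4\}$. We say that a germ {\em extends to} $\Sigma$ if it continues holomorphically to a neighborhood of $\{z\in\Sigma\mid|z|\ge R\}$ for some $R$. The next result is essentially due to Wilkie \cite{Wi}; see also \cite{KK,KS}. We include a proof of the form that we need.

\begin{Proposition}\label{sector} {\bf(continuation up to a flat error).}
If $h\in\cH$ and $h=O(u)$, then $h$ is the sum of a flat germ and a germ $\tilde h$ that extends to $\Sigma$ with $|\tilde h(z)|\le|z|^2$ for large $|z|$.
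\end{Proposition}

\begin{proof}
Call a field $\R\subset\cK\subset\cH$ {\em an-closed} if it is closed under all globally subanalytic functions. Let $\cK\la y\ra$ be the smallest an-closed field containing $\cK$ and $y$. We use two known facts.
\begin{itemize}
\item[(E1)] The only an-closed subfield of $\cH$ that contains $u$ and is closed under $\exp$ and $\log$ is $\cH$ itself. This holds because definable functions are piecewise given by terms \cite{DMM}.
\item[(E2)] Let $\cK$ be an-closed, and let $y>0$ be {\em incomparable} with $\cK$, i.e., $|a|y$ tends to $0$ or $\infty$ for every $a\in\cK$. Then each nonzero element of $\cK\la y\ra$ has the form
$$
a\,y^q\,U(b_1y^{q_1},\ldots,b_ky^{q_k}),\qquad a,b_i\in\cK,\quad q,q_i\in\Q,
$$
where $b_iy^{q_i}\to0$ and $U$ is a convergent power series with $U(0)=1$. This is the subanalytic preparation theorem \cite{LR}. Its center $a_0\in\cK$ is removed by expanding the powers of $|y-a_0|$ in $y/a_0$ or $a_0/y$.
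\end{itemize}
By (E2), if $\cK$ is closed under $\log$ and contains $\log y$, then $\cK\la y\ra$ is closed under $\log$.

{\em Step 1.} Call an an-closed field $\cK\ni u$ {\em sectorial} if it is closed under $\log$ and differentiation and every nonzero $g\in\cK$ has three properties: $g'/g$ is bounded, $g$ extends to $\Sigma$, and $g(u)\to0$ implies $g(z)\to0$ as $|z|\to\infty$ in $\Sigma$.

Consider the an-closed field generated by $u,\log u,\log\log u,\ldots$. By repeated use of (E2), its nonzero elements have the form $c\,m\,U(m_1,\ldots,m_k)$, where $c\in\R$, the germs $m,m_i$ are products of rational powers of the generators, and $m_i\to0$. Such products satisfy $|m(z)|/m(|z|)\to1$ in $\Sigma$, so this field is sectorial. By Zorn's lemma there is a maximal sectorial field $\cK$.

Let $g\in\cH$ be positive, with $\rho:=-g'/g$ a bounded element of $\cK$. Then $g$ extends to $\Sigma$ by integration. We claim that $g(u)\to0$ implies $g(z)\to0$. Indeed, $\rho$ is then positive, bounded, and not integrable, so $u\rho'/\rho\to\lambda-1$ for some $\lambda\in[0,1]$. This limit holds in $\Sigma$ as well. Integrating over arcs gives $e^{i\alpha}\rho(re^{i\alpha})=\rho(r)(e^{i\lambda\alpha}+o(1))$ uniformly for $|\alpha|\le\pi/4$. Hence $\partial_r\log|g(re^{i\alpha})|\le-\rho(r)/2$ for large $r$, which proves the claim.

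It follows that
\begin{equation}\label{expK}
h\in\cK,\quad h=O(u)\quad\Longrightarrow\quad e^h\in\cK.
\end{equation}
To see this, suppose first that $h+\log a$ is bounded for some positive $a\in\cK$. Then $ae^h\in\cK$ by an-closedness. Otherwise $y=e^h$ is incomparable with $\cK$, and $y'/y=h'\in\cK$ is bounded. The claim applies to all germs $|b|y^q$ with $0\ne b\in\cK$. By (E2) the field $\cK\la y\ra$ is then sectorial, contrary to maximality.

{\em Step 2.} Let $\cL\supset\cK$ be maximal among the an-closed fields that are closed under $\log$ and in which every element of at most exponential growth differs from an element of $\cK$ by a flat germ. We show that $e^h\in\cL$ for all $h\in\cL$.

If $h+\log a=O(u)$ for some positive $a\in\cL$, write $h+\log a=h_1+h_2$ with $h_1\in\cK$ and $h_2\in\cL$ flat. Then $e^h=a^{-1}e^{h_1}e^{h_2}\in\cL$ by \eqref{expK}. Otherwise put $y=e^h$. For $0\ne b\in\cL$ and $q\ne0$, either $by^q$ or its reciprocal is flat. By (E2), each nonzero element of $\cL\la y\ra$ equals $ay^q(l+\mbox{flat})$ with $a,l\in\cL$ and $l\to1$. If it grows at most exponentially, then it is flat when $q\ne0$, and it differs from $al$ by a flat germ when $q=0$. So $\cL\la y\ra$ contradicts the maximality of $\cL$.

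By (E1) we get $\cL=\cH$. Hence the given $h$ differs by a flat germ from some $\tilde h\in\cK$, and $\tilde h(z)/z^2\to0$ in $\Sigma$.
\end{proof}

\begin{Lemma}\label{extra} {\bf(extrapolation).}
Let $h\in\cH$ with $h=O(u)$, and let $a>0$ and $0<\Delta\le1/8$. Put
\begin{equation}\label{nodes}
r:=\lceil au\rceil,\qquad u_i:=u-\Delta u\Big(1+\frac ir\Big),\qquad
\ell_i:=\prod_{1\le l\le r,\ l\ne i}\frac{r+l}{l-i},\qquad i=1,\ldots,r.
\end{equation}
Then $\sum_i|\ell_i|\le e^{3r}$ and $h(u)-\sum_i\ell_ih(u_i)=O\big(u^2(4\Delta)^{au}\big)$.
\end{Lemma}

\begin{proof}
We have $|\ell_i|\le(2r)^{r-1}/((i-1)!(r-i)!)$. Thus the sum is at most $(4r)^{r-1}/(r-1)!\le(4e)^r\le e^{3r}$. In particular, the flat part of $h$ contributes a flat error. The $\ell_i$ are the Lagrange weights for evaluation at $u$ from the nodes $u_i$. The error for $\tilde h$ is therefore at most $(2\Delta u)^r|\tilde h^{(r)}(t)|/r!$ for some $t\in[3u/4,u]$. The disc of radius $u/2$ about $t$ lies in $\Sigma$, and Cauchy's estimate completes the proof.
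\end{proof}

We turn to the changes of coordinates. A polynomial mapping $\psi\colon\R^n\to\R^n$ is {\em triangular} if
$$
\psi_i(z)=z_i+\sum_\beta c_{i\beta}z^\beta,\qquad i=1,\ldots,n,
$$
where the monomials $z^\beta$ involve only $z_1,\ldots,z_{i-1}$. Triangular mappings form a group. Given $w\in(0,\infty)^n$, the {\em weight} of $z^\beta$ is $\la\beta,w\ra$, and the {\em depth} of the coefficient $c_{i\beta}$ is
$$
d_{i\beta}(w):=w_i-\la\beta,w\ra.
$$
Put $\dd^w_u(y):=(e^{-uw_1}y_1,\ldots,e^{-uw_n}y_n)$. Then $(\dd^w_u)^{-1}\psi\,\dd^w_u$ has the coefficients $e^{ud_{i\beta}(w)}c_{i\beta}$.

A family of triangular mappings $\psi$ of bounded degree, depending on $u$, is {\em $w$-bounded} if both $\psi$ and $(\dd^w_u)^{-1}\psi\,\dd^w_u$ have bounded coefficients. Equivalently,
\begin{equation}\label{wb}
c_{i\beta}=O\big(e^{-u\max\{d_{i\beta}(w),0\}}\big)\quad\mbox{for all }i,\beta.
\end{equation}
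Products and inverses of $w$-bounded families are $w$-bounded.

Let $\fn_w$ be the span of the finitely many {\em basis fields} $z^\beta\partial_i$ of positive depth, with this basis declared orthonormal. We identify vector fields with mappings $\R^n\to\R^n$ and write $\xi F:=\la\xi,\nabla F\ra$. Put $\cN_w:=\id+\fn_w$. Substituting an element of $\cN_w$ into a monomial produces no monomials of larger weight. Hence $\cN_w$ is a Lie group with Lie algebra $\fn_w$. The time-one flow of $\xi\in\fn_w$ is denoted by $\exp\xi\in\cN_w$. Scaling $w$ does not change $\cN_w$.

\begin{Lemma}\label{normal} {\bf(normalization).}
Every triangular $\ph$ has a factorization $\ph=\ph_+\ph_0$, where $\ph_+\in\cN_w$ and $\ph_0$ has only coefficients of depth $\le0$. The coefficients of both factors are polynomials in those of $\ph$, and $\ph_+(0)=\ph(0)$. If $\ph$ is fixed and $\ph^{-1}\hat\ph$ is $w$-bounded, then so is $\ph_+^{-1}\hat\ph_+$.
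\end{Lemma}

\begin{proof}
Suppose that the components $y_1,\ldots,y_{i-1}$ of $y=\ph_0(z)$ have been defined. Write $\ph_i(z)-z_i$ as a polynomial in them. Assign its monomials of weight less than $w_i$ to $\ph_+$, and define $y_i$ as $z_i$ plus the remaining ones. This gives the factorization, and $\ph_0(0)=0$. In the last assertion, $\ph_0$ and $\hat\ph_0$ have bounded coefficients, so they are $w$-bounded by \eqref{wb}. It remains to note that $\ph_+^{-1}\hat\ph_+=\ph_0(\ph^{-1}\hat\ph)\hat\ph_0^{-1}$.
\end{proof}

\section{The Newton-Type Algorithm}

Subsection~3.1 describes and justifies a single cut. Subsection~3.2 combines cuts into a step that doubles the number of correct digits, and Subsection~3.3 derives the global algorithm. In the first two subsections, $g\colon\R^n\to[0,\infty)$ is definable and has the following properties near a point $\ox$.
\begin{itemize}
\item[\bf(G1)] $g(\ox)=0$ and $|g(x)-g(x')|\le C\|x-x'\|^\theta$.
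\item[\bf(G2)] $g(x)\ge c\|x-\ox\|^p$ whenever $x_1\le\ox_1$.
\end{itemize}
The half-space in (G2) will allow us to treat the unknown optimal value as the first coordinate.

\subsection{Description and Justification of a Cut}

Fix a positive vector $v\in\Q^n$ and write $\fn=\fn_v$, $\cN=\cN_v$, $\dd_u=\dd^v_u$, and $M=\dim\fn$. Fix a rational $\mu\in(0,1]$ such that
\begin{equation}\label{mu}
\mbox{all positive depths are at least $\mu$, and distinct ones differ by at least $\mu$.}
\end{equation}
Fix also rational numbers
\begin{equation}\label{par}
0<\ve\le\frac1{40(M+2)},\qquad0<\nu\le\frac\mu4\,e^{-1/\ve}.
\end{equation}
Finally, let $\ph\in\cN$ satisfy $\ph(0)=\ox$, and put
$$
F_u(y):=\log g\big(\ph(\dd_uy)\big).
$$
The next proposition describes which errors in $\ph$ can be seen from the values of $F_u$.

\begin{Proposition}\label{struct} {\bf(visible and invisible directions).}
There are a number $b\in\{\nu,\ve\nu,\ldots,\ve^M\nu\}$, a ball $B$, a splitting $\fn=\fs\oplus\fc$ with $\fc$ spanned by $k$ basis fields, and rational points $y^1,\ldots,y^k\in B$ such that the following hold with $a:=\ve b$.

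{\bf(a)} For large $u$, $F_u$ is $C^2$ on $B$, and its first and second derivatives are uniformly $O(u)$.

{\bf(b)} For each $s\in\fs$ we have $sF_u=O(e^{-bu/2})$ uniformly on $B$.

{\bf(c)} The operator $J_u\xi:=(\xi F_u(y^l))_{l=1}^k$ satisfies $\|(J_u|_\fc)^{-1}\|=O(e^{(M+1)au})$.

{\bf(d)} There is an index $j$ with $\theta v_j\le p\min_iv_i+1$ for which exactly one polynomial $P(y_1,\ldots,y_{j-1})$ with all monomials of weight $v_j$, possibly $P=0$, satisfies
\begin{equation}\label{int}
s(y_j-P)=0\quad\mbox{for all }s\in\fs.
\end{equation}
\end{Proposition}

\begin{proof}
{\em Step 1: the choice of $b$.} Start with a ball $B$ whose closure lies in $(-\infty,0)^n$. By (G1) and (G2), there are $c',C'>0$ with
\begin{equation}\label{two}
c'e^{-up\min_iv_i}\le g(\ph(\dd_uy))\le C'e^{-u\theta\min_iv_i}\quad\mbox{for }y\in B\mbox{ and large }u.
\end{equation}
Lemma~\ref{gen}, applied to $F_u/u$, gives (a) on a smaller ball. We shrink $B$ finitely many more times without changing the notation.

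Call a definable family of subspaces $V_u\subset\fn$ {\em $t$-silent on $B$} if
$$
\sup\{|\xi F_u(y)|\mid\xi\in V_u,\ \|\xi\|\le1\}=O(e^{-tu})\quad\mbox{for each }y\in B.
$$
Its dimension is constant for large $u$. The largest possible dimension $m(B,t)\in\{0,\ldots,M\}$ is nonincreasing in $t$ and cannot decrease when $B$ shrinks. Shrink $B$ until none of the $M+2$ numbers $m(B,\ve^l\nu)$, $0\le l\le M+1$, changes on any smaller ball. Two consecutive ones coincide, say $m(B,b)=m(B,a)$ with $a=\ve b$. Let $V_u$ be $b$-silent of this dimension.

Let $\xi_u\in\fn$ be bounded and definable, and let $a\le t\le b$. We claim that
\begin{equation}\label{star}
\xi_uF_u=O(e^{-tu})\mbox{ pointwise on a ball in }B\quad\Longrightarrow\quad
\dist(\xi_u;V_u)=o(e^{-(t-a)u}).
\end{equation}
Indeed, the component $\xi_u^\perp$ orthogonal to $V_u$ also satisfies $\xi_u^\perp F_u=O(e^{-tu})$. If the conclusion fails, then $e^{(t-a)u}\|\xi_u^\perp\|$ has a nonzero limit. In that case $V_u+\R\xi_u^\perp$ is $a$-silent on the smaller ball, and its dimension is too large.

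{\em Step 2: $V_u$ converges exponentially fast.} By definability the limit $\fs:=\lim V_u$ exists. Let $\fc$ be a complement spanned by basis fields. Let $\Lambda$ be the operator on $\fn$ that multiplies each basis field by its depth, and put $A:=\sum_iv_iy_i\partial_i$. Since $\partial_uF_u=-AF_u$ and $[A,\xi]=-\Lambda\xi$, we have
$$
(\partial_u+A)(\xi_uF_u)=(\xi_u'-\Lambda\xi_u)F_u.
$$
Let $\xi_u\in V_u$ be bounded and definable. By Lemma~\ref{gen} for $e^{bu}\xi_uF_u$, the left-hand side is $O(e^{-bu})$ on a ball. Hence \eqref{star} gives
\begin{equation}\label{cov}
\dist(\xi_u'-\Lambda\xi_u;V_u)=O(e^{-(b-a)u}).
\end{equation}
As $\xi_u'\to0$, passing to the limit shows that $\Lambda\fs\subset\fs$.

For large $u$, the space $V_u$ is the graph of a linear mapping $Y_u\colon\fs\to\fc$ with $Y_u\to0$. Applying \eqref{cov} to $\xi_u=s+Y_us$ yields
$$
Y_u'-\Lambda Y_u+Y_u\Lambda=O(e^{-(b-a)u}).
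$$
In bases of eigenvectors of $\Lambda$, each entry $\chi$ of $Y_u$ satisfies $\chi\to0$ and $\chi'-\rho\chi=O(e^{-(b-a)u})$, where $\rho$ is a difference of two positive depths. If $\rho\ge0$, integrate $(e^{-\rho u}\chi)'$ from $u$ to $\infty$. If $\rho<0$, then $\rho\le-\mu<-b$, and we integrate from a fixed point to $u$. In both cases $\chi=O(e^{-(b-a)u})$. Therefore
$$
sF_u=(s+Y_us)F_u-(Y_us)F_u=O(ue^{-(b-a)u})=O(e^{-bu/2}),\qquad s\in\fs.
$$
By Lemma~\ref{gen} we may assume that the last bound holds uniformly on $B$, both for $sF_u$ and for its gradient. This proves (b).

{\em Step 3: the sample points.} Suppose that $y^1,\ldots,y^{l-1}$ have been chosen and $l\le k=\dim\fc$. Select a definable unit vector $\xi^l_u\in\fc$ with $\xi^l_uF_u(y^i)=0$ for $i<l$. Its distance from $V_u$ does not tend to zero. By \eqref{star} with $t=a$, the definable set of those $y\in B$ where $\xi^l_uF_u(y)=O(e^{-au})$ contains no ball. Take a rational $y^l\in B$ outside it. The matrix $(\xi^l_uF_u(y^i))_{i,l}$ is triangular, its entries are $O(u)$, and its diagonal entries eventually exceed $e^{-au}$ in modulus. Its inverse is thus $O(u^Me^{Mau})$, which gives (c).

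{\em Step 4: the first integral.} For $s,s'\in\fs$, Step~2 gives $[s,s']F_u=O(e^{-bu/2})$. So $[s,s']\in\fs$ by \eqref{star}, and $\fs$ is a Lie algebra. Its values cannot span $\R^n$ at a point $y\in B$. Otherwise $\partial_uF_u(y)=-AF_u(y)$ would be $O(e^{-bu/2})$, whereas $F_u(y)\to-\infty$ by \eqref{two}.

Keeping the first $i$ components of the fields in $\fs$ gives a Lie algebra $\fs_i$ of complete vector fields on $\R^i$. Let $j$ be the least index such that $\fs_j$ fails to span $\R^j$ at some point. The group generated by the flows of $\fs_{j-1}$ has open orbits, so it is transitive on $\R^{j-1}$. The dimension of $\{s(y)\mid s\in\fs_j\}$ is invariant under the flows of $\fs_j$ and does not depend on $y_j$. It therefore equals $j-1$ everywhere. Thus $\fs_j$ spans the kernel of $dy_j-\omega$ for a smooth one-form $\omega$ on $\R^{j-1}$. This distribution is involutive, so $\omega$ is closed. Hence there is a unique smooth function $P$ with $P(0)=0$ satisfying \eqref{int}. For $j=1$ this simply means $P=0$.

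Since $\Lambda\fs\subset\fs$, the dilations $\dd_t$ preserve $\fs$. Uniqueness then gives $P(\dd_ty)=e^{-tv_j}P(y)$ for all $t$. By Taylor's formula at the origin, $P$ is a polynomial whose monomials have weight $v_j$.

It remains to bound $v_j$. Suppose that $\theta v_i>p\min_lv_l+1$. By (G1) and \eqref{two}, the values of $F_u$ at two points of $B$ that differ only in $y_i$ differ by $O(e^{-u})$. Apply Lemma~\ref{gen} to $e^u$ times this difference, with the $i$th coordinate of one point fixed at that of the center of $B$. We get $\partial_iF_u=O(e^{-bu})$ on a ball, so $\partial_i\in\fs$ by \eqref{star}. Such an index $i$ cannot equal $j$, because $\partial_j$ violates \eqref{int}.
\end{proof}

The procedure below uses only the finitely many rational data $v,\mu,a,b,\fc,y^1,\ldots,y^k,j$. It does not know $\ph$, $\fs$, or $P$. Put $\gamma:=(M+2)a$. For a polynomial $Q(z_1,\ldots,z_{j-1})$ put $\tau_Q(z):=z+Q(z)e_j$, where $e_j$ is the $j$th unit vector.

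\begin{Algorithm}\label{cut} {\bf(a cut).} {\rm The input is a level $u$ and a mapping $\hat\ph\in\cN$.

{\bf Step 1:} Using \eqref{nodes} with $\Delta=b/\mu$, compute
$$
T_l:=\sum_{i=1}^r\ell_i\log g\big(\hat\ph(\dd_{u_i}y^l)\big),\qquad l=1,\ldots,k.
$$

{\bf Step 2:} Define $E\colon\fc\to\R^k$ by $E_l(\zeta):=\log g\big(\hat\ph\dd_u(y^l+\zeta(y^l))\big)-T_l$. Let $G$ be its forward-difference Jacobian at $0$ with increment $e^{-\gamma u}$. Starting from $\zeta=0$, perform $\lceil b/a\rceil$ Newton steps $\zeta\leftarrow\zeta-G^{-1}E(\zeta)$. Put $\tilde\ph:=\hat\ph\,\dd_u(\id+\zeta)\dd_u^{-1}$.

{\bf Step 3:} Let $\hat J$ be the forward-difference Jacobian at $0$, with increment $e^{-bu/8}$, of
$$
\fn\ni\xi\mapsto\Big(\log g\big(\tilde\ph\dd_u(y^l+\xi(y^l))\big)\Big)_{l=1}^k.
$$
For each basis field $\xi\notin\fc$ put $\hat s_\xi:=\xi-(\hat J|_\fc)^{-1}\hat J\xi$. Solve the linear system $\hat s_\xi(y_j-\hat P)=0$, $\xi\notin\fc$, coefficientwise by least squares. Here $\hat P(y_1,\ldots,y_{j-1})$ has only monomials of weight $v_j$.

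{\bf Step 4:} Return $\tilde\ph\,\tau_{\hat P}$.}
\end{Algorithm}

\begin{Proposition}\label{gain} {\bf(a cut shortens one side).}
Take the data from Proposition~{\rm\ref{struct}}. Suppose that the coefficients of $h:=\dd_u^{-1}\ph^{-1}\hat\ph\,\dd_u$ are $O(e^{-\gamma u})$. Then for large $u$ Algorithm~{\rm\ref{cut}} is well defined and evaluates $g$ at most $(M+1)au$ times. Moreover, $(\ph\tau_P)^{-1}\tilde\ph\tau_{\hat P}$ is $(v+\frac b{10}e_j)$-bounded.
\end{Proposition}

\begin{proof}
The number of evaluations is $k\lceil au\rceil+O(1)$.

In Step~1 we observe $F_{u_i}(h_iy^l)$ with $h_i:=\dd_{u_i}^{-1}\ph^{-1}\hat\ph\,\dd_{u_i}$. Since $u-u_i\ge bu/\mu$ and all positive depths are at least $\mu$, the coefficients of $h_i$ are $O(e^{-bu})$. The observed values thus equal $F_{u_i}(y^l)+O(ue^{-bu})$, uniformly in $i$. By \eqref{par} we have $(4\Delta)^a\le e^{-b}$. Lemma~\ref{extra}, applied to $u\mapsto F_u(y^l)$, gives
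\begin{equation}\label{table}
T_l-F_u(y^l)=O(ue^{(3a-b)u})+O(u^2e^{-bu})=O(e^{-bu/2}).
\end{equation}

The mapping $(s,\zeta)\mapsto(\exp s)(\id+\zeta)^{-1}$ from $\fs\times\fc$ to $\cN$ is a local diffeomorphism at the origin. Hence $h(\id+\zeta^*)=\exp s$ for some $s\in\fs$ and $\zeta^*\in\fc$ of size $O(e^{-\gamma u})$. Integrating Proposition~\ref{struct}(b) along the flow of $s$ gives
\begin{equation}\label{inv}
F_u((\exp s)y)=F_u(y)+O(e^{-bu/2})\quad\mbox{uniformly for $y$ near }y^1,\ldots,y^k.
\end{equation}
Together with \eqref{table}, this yields $E(\zeta^*)=O(e^{-bu/2})$.

For $\zeta=O(e^{-\gamma u})$, both $E'(\zeta)$ and $G$ equal $J_u|_\fc+O(ue^{-\gamma u})$ by Proposition~\ref{struct}(a). By (c) we get $\|G^{-1}\|=O(e^{(M+1)au})$, and a Newton step satisfies
$$
\|\zeta_{\rm new}-\zeta^*\|\le O(ue^{-au})\|\zeta-\zeta^*\|+O(e^{-bu/4}).
$$
Since $\gamma\le b/4$, the iterates remain $O(e^{-\gamma u})$, and the last one is within $O(e^{-bu/4})$ of $\zeta^*$. Therefore, coefficientwise,
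\begin{equation}\label{th}
\tilde h:=\dd_u^{-1}\ph^{-1}\tilde\ph\,\dd_u=h(\id+\zeta)=\exp s+O(e^{-bu/4}).
\end{equation}

By \eqref{inv} and \eqref{th}, the function sampled in Step~3 is $F_u(y^l+\xi(y^l))+O(ue^{-bu/4})$. Hence $\hat J=J_u+O(ue^{-bu/8})$. Let $s_\xi$ be the unique element of $\fs\cap(\xi+\fc)$. These elements form a basis of $\fs$. Since $(M+1)a<b/40$, we have
$$
\hat s_\xi-s_\xi=-(\hat J|_\fc)^{-1}\hat Js_\xi=O(e^{-bu/10}).
$$
The exact system \eqref{int} is independent of $u$ and has a unique solution. Thus $\hat P=P+O(e^{-bu/10})$.

Put $\psi:=\tau_P^{-1}\ph^{-1}\tilde\ph\,\tau_{\hat P}$. Its degree and coefficients are bounded. Both $\tau_P$ and $\tau_{\hat P}$ commute with $\dd_u$, so
$$
\dd_u^{-1}\psi\,\dd_u=\tau_P^{-1}\tilde h\,\tau_{\hat P}=\tau_P^{-1}(\exp s)\tau_P+O(e^{-bu/10}).
$$
The flow of $s$ preserves $y_j-P$. Hence the $j$th component of $\tau_P^{-1}(\exp s)\tau_P$ is exactly $y_j$. Now conjugate further by the scaling $y_j\mapsto e^{-bu/10}y_j$. This multiplies the coefficients of the $j$th component by $e^{bu/10}$ and does not increase the others. They all remain bounded, which is the assertion.
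\end{proof}

\subsection{Local Convergence}

A {\em chain} is a finite list of cuts, each given by its rational data and a rational number $\eta\in(0,1)$. It acts on an input $(u,x^0)$ as follows. Start with $\hat\ph(z):=x^0+z$. For each cut in turn, replace $\hat\ph$ by its factor $\hat\ph_+\in\cN_v$ from Lemma~\ref{normal}, and then by the output of Algorithm~\ref{cut} at the level $(1-\eta)u$. Finally, return $x^+:=\hat\ph(0)$. There are countably many chains.

\begin{Theorem}\label{local} {\bf(doubling the digits with few evaluations per digit).}
Let $g$ be definable and satisfy {\rm(G1)} and {\rm(G2)}. For every $\sigma>0$ there is a chain with the following property. For all large $u$ and all $x^0$ with $\|x^0-\ox\|\le e^{-u}$, it evaluates $g$ at most $\sigma u$ times and returns $x^+$ with $\|x^+-\ox\|\le e^{-2u}$.
\end{Theorem}

\begin{proof}
All estimates below are uniform in $x^0$. Say that $w$ is {\em attainable at cost} $t\ge0$ if there are a chain and a fixed triangular $\ph$ with $\ph(0)=\ox$ such that, for large $u$, the chain is well defined and uses at most $tu$ evaluations, and $\ph^{-1}\hat\ph$ is $w$-bounded for its final mapping $\hat\ph$. In this case $x^+-\ox=O(e^{-u\min_iw_i})$. Put
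$$
\Psi(w):=n-\sum_{i=1}^n\frac1{w_i},\qquad L:=\frac{3p+1}\theta+1.
$$
Let $W$ be the set of all $w\in(0,L]^n$ with $\Psi(w)\ge0$ that are attainable at cost $\sigma\Psi(w)/n$. The empty chain shows that $(1,\ldots,1)\in W$. Clearly $W\subset[1/n,L]^n$. Since $\Psi<n$, it suffices to find $w\in W$ with $\min_iw_i>2$. Suppose that there is none, and let $w^*$ maximize $\Psi$ over the closure of $W$.

Only finitely many pairs $(i,\beta)$ have nonnegative depth at $w^*$. Among these pairs, consider all equations of the forms $d_{i\beta}(v)=0$ and $d_{i\beta}(v)=d_{i'\beta'}(v)$ that hold at $v=w^*$. They have integer coefficients, so rational points are dense in their solution space $Z$. All $v\in Z$ near $w^*$ have the same space $\fn_v$, of dimension $M$ say, and satisfy \eqref{mu} with the same $\mu$. The constants $C_1,C_2$ below depend only on $w^*,\mu$, and $L$.

Take $\ve$ and $\nu$ as in \eqref{par}, with $\ve$ small in a way that depends only on $w^*,\mu,L,\sigma$ and is specified below. Choose $w\in W$ and a rational $v\in Z$, both within $\ve^{M+1}\nu$ of $w^*$. Let $\ph,\hat\ph$ belong to $w$, and let $\ph_+,\hat\ph_+$ be their factors in $\cN_v$. Apply Proposition~\ref{struct} to $v$ and $\ph_+$ to obtain $a,b,j$. Note that $a\ge\ve^{M+1}\nu$.

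Put $\eta:=C_1a$ with a large rational $C_1\ge1$. Then $d_{i\beta}(w)\ge(1-\eta/2)d_{i\beta}(v)$ whenever $d_{i\beta}(v)>0$, and also $\eta\mu/2\ge(M+2)a$. By \eqref{wb} and Lemma~\ref{normal}, the family $\ph_+^{-1}\hat\ph_+$ is $(1-\eta/2)v$-bounded. Its conjugate by $\dd^v_{(1-\eta)u}$ therefore has coefficients $O(e^{-\eta\mu u/2})$. So Proposition~\ref{gain} applies at the level $(1-\eta)u$. It shows that
$$
w^+:=(1-\eta)\Big(v+\frac b{10}e_j\Big)
$$
is attainable at cost $\sigma\Psi(w)/n+(M+1)\ve b$.

For $i\ne j$ we have $w^+_i\le(1-\eta)(L+a)\le L$. Since $\min_iv_i\le3$, Proposition~\ref{struct}(d) gives $w^+_j\le L$ as well. Further, $\|w^+-w^*-\frac b{10}e_j\|\le C_2\ve b$. Hence, for small $\ve$,
$$
\Psi(w^+)-\Psi(w)\ \ge\ \Psi(w^+)-\Psi(w^*)\ \ge\ \frac b{20(L+1)^2}\ \ge\ \frac n\sigma(M+1)\ve b.
$$
Thus $w^+\in W$ and $\Psi(w^+)>\Psi(w^*)$, a contradiction.
\end{proof}

\subsection{Global Convergence}

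We return to problem \eqref{min}. Let $\pi$ be the projection onto $X$, and put
$$
\hat f(x):=f(\pi x)+\|x-\pi x\|,\qquad g(\lambda,x):=|\hat f(x)-\lambda|.
$$
One value of $g$ costs one value of $f$. A {\em slice} is an affine subspace of $\R^n$ obtained by fixing some coordinates, possibly none, at rational values. On a slice we regard $g$ as a function of $\lambda$, taken as the first variable, and of the free coordinates.

A {\em thread} consists of a slice, a chain in the corresponding dimension, a rational point $(\lambda^0,x^0)$ with $x^0$ in the slice, and an integer $u_0\ge1$. Put $u_k:=2^ku_0$. In its $k$th stage, $k\ge0$, the thread applies the chain at the level $u_k$ to $(\lambda^k,x^k)$ and obtains $(\lambda^{k+1},x^{k+1})$. Write $f_k:=f(\pi x^k)$. Fix an enumeration of all threads and a dense sequence $\{z^k\}$ in $X$.

\begin{Algorithm}\label{main} {\bf(global method).} {\rm For each integer $R\ge1$, {\em process} $R$ works as follows.

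{\bf Step 0:} Take the next thread of the enumeration, evaluate $f_0$, and set $k:=0$.

{\bf Step 1:} Run stage $k$. If an operation is undefined, or if more than $u_k/R^4$ evaluations are requested, go to Step~0.

{\bf Step 2:} Evaluate $f_{k+1}$ and $f(z^k)$. If
\begin{equation}\label{test}
|f_{k+1}-f_k|\le e^{-u_k/R}\quad\mbox{and}\quad f_{k+1}\le f(z^k)+e^{-u_k/R},
\end{equation}
set $k\leftarrow k+1$ and go to Step~1. Otherwise go to Step~0.

The processes run in rounds $i=1,2,\ldots$. In round $i$, each process $R$ such that $R^2$ divides $i$ advances by one evaluation. The output after $N$ evaluations in total is an evaluated point with the least value of $f$.}
\end{Algorithm}

\begin{Theorem}\label{global} {\bf(global superlinear convergence).}
Let $f\colon X\to\R$ be definable in $\Rae$ and satisfy {\rm(A1)} and {\rm(A2)}. Then the output $x^N$ of Algorithm~{\rm\ref{main}} after $N$ evaluations satisfies
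$$
\lim_{N\to\infty}\big(f(x^N)-f^*\big)^{1/N}=0.
$$
If {\rm(A2)} holds at every point of $\Omega$, then also $\dist(x^N;\Omega)^{1/N}\to0$.
\end{Theorem}

\begin{proof}
By cell decomposition, arbitrarily near $x^\circ$ there is a point around which $\Omega$ is a $C^1$ manifold. There $\Omega$ is a Lipschitzian graph over an open set in some of the coordinates. Choose a point $\ox$ of this graph at which these coordinates are rational, and fix them. On the resulting slice we have $\dist(x;\Omega)\ge c'\|x-\ox\|$ near $\ox$. Since $p\ge1$, the bound in (A2) passes to $\hat f$ with a smaller constant. For $\lambda\le f^*$ and $x$ in the slice near $\ox$, we obtain
$$
g(\lambda,x)=(\hat f(x)-f^*)+(f^*-\lambda)\ge c''\|x-\ox\|^p+|\lambda-f^*|.
$$
So on this slice $g$ satisfies (G1) and (G2) at $(f^*,\ox)$.

Fix $R>1/\theta$. Take the chain from Theorem~\ref{local} with $\sigma=R^{-4}$, a large $u_0$, and a rational starting point within $e^{-u_0}$ of $(f^*,\ox)$. The iterates of this thread stay within $e^{-u_k}$ of that point, so $0\le f_k-f^*\le Ce^{-\theta u_k}$. If $u_0$ is large enough, the thread is never abandoned. Hence process $R$ eventually stays forever with this thread or with an earlier one.

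Consider the thread with which it stays. By the first test in \eqref{test}, the values $f_k\ge f^*$ converge. By the second test and the density of $\{z^k\}$, their limit is $f^*$. Summing the first test gives $f_k-f^*\le2e^{-u_k/R}$ for large $k$. By the time $f_{k+1}$ is known, the process has used at most
$$
{\rm const}+u_{k+1}/R^4+2k\le3u_k/R^4
$$
evaluations, again for large $k$. After a large number $T$ of its own evaluations, it has therefore found a value within $2e^{-R^3T/3}$ of $f^*$.

The first $i$ rounds contain fewer than $2i$ evaluations. Thus process $R$ receives at least $N/(2R^2)-2$ of the first $N$ evaluations, and
$$
\limsup_{N\to\infty}\big(f(x^N)-f^*\big)^{1/N}\le e^{-R/6}.
$$
Letting $R\to\infty$ proves the first assertion. By compactness $\dist(x^N;\Omega)\to0$. Covering $\Omega$ by finitely many neighborhoods from (A2) proves the second one.
\end{proof}

\section{Discussion of the Major Assumptions}

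We now show that neither (A1) nor (A2) can be dropped. In this section a {\em method} is any deterministic rule that chooses the $k$th evaluation point from the values obtained so far. A method that reports other points may be made to evaluate them too, which at most doubles its cost. The first lemma is a version of the adversary argument of Brent, Winograd, and Wolfe \cite{BWW}.

\begin{Lemma}\label{adv} {\bf(an analytic function that is never too small).}
Points $t_1,t_2,\ldots\in[-1,1]$, presented one at a time, can be answered by the values of an analytic function $\psi$ such that $|\psi(t)-t|\le1/7$ and $1/2\le\psi'\le3/2$ on $[-1,1]$, and $|\psi(t_k)|\ge\exp(-2^{k+2})$ for all $k$.
\end{Lemma}

\begin{proof}
Put
$$
\psi(t):=t+\sum_{k\ge1}\pm\,8^{-k}\prod_{i<k}\frac{t-t_i}2.
$$
For any signs, the series converges uniformly for complex $|t|\le2$ and satisfies the first two bounds. The value $\psi(t_k)$ depends only on the first $k$ signs. Choose the $k$th sign so that $r_k:=|\psi(t_k)|$ is at least the modulus of the $k$th term at $t_k$.

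If $|t_k-t_i|\le r_i/3$ for some $i<k$, then $r_k\ge r_i/2$. Otherwise $r_k\ge8^{-k}\prod_{i<k}(r_i/6)$. As $r_i<6$, the latter bound holds in both cases. Thus $l_k:=\log(6/r_k)$ satisfies $l_k\le4k+\sum_{i<k}l_i$, and $l_k\le4(2^k-1)$ by induction.
\end{proof}

\begin{Lemma}\label{muntz} {\bf(hiding a constant term).}
There is $C_0>0$ with the following property. For every $k\ge1$ and every set $Z\subset[1/(6k),1]$ of at most $k$ points, there is a real polynomial $D$ in two variables such that $D(0,0)=1$, $D(t,t^{\sqrt2})=0$ for $t\in Z$, and $|D|\le C_030^k$ on the complex bidisc of radius $2$.
\end{Lemma}

\begin{proof}
We may assume that $|Z|=k$. The continued fraction of $\sqrt2$ has bounded partial quotients. Hence there is an absolute constant $C'$ such that, for $A\ge1$, the numbers $m+m'\sqrt2$ with integers $m,m'\ge0$ meet every subinterval of $[A,\infty)$ of length $C'/A$. Take $A=C''\sqrt k$ with $C''$ large. We can then choose numbers of this form with
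$$
\lambda_i\in\big[A+2iA/k,\ A+(2i+1)A/k\big],\qquad i=1,\ldots,k.
$$
They satisfy $\lambda_i\le4A$ and $|\lambda_i-\lambda_l|\ge|i-l|A/k$.

The powers $t^{\lambda_i}$ form a Chebyshev system on $(0,\infty)$, so some function $1+\sum_ic_it^{\lambda_i}$ vanishes on $Z$. Fix $i$ and apply to it the $k-1$ operators $t\,d/dt-\lambda_l$ with $l\ne i$. By Rolle's theorem the result has a zero $t_*\in[1/(6k),1]$. This gives
$$
|c_i|=t_*^{-\lambda_i}\prod_{l\ne i}\frac{\lambda_l}{|\lambda_l-\lambda_i|}
\le(6k)^{4A}\frac{(4k)^{k-1}}{(i-1)!(k-i)!}\le(6k)^{4A}(8e)^k.
$$
Replace each $t^{m+m'\sqrt2}$ by the monomial with exponents $(m,m')$, whose degree is at most $4A$. Since $8e<30$ and $A=C''\sqrt k$, the resulting polynomial has the required bound.
\end{proof}

\begin{Theorem}\label{lower} {\bf(both assumptions are needed).}
There is $c>0$ such that for every method, and for each of the two classes below, the class contains a continuous mapping $H$ on $[-1,1]^2$, definable in $\Rae$ and with a unique zero $\ox$, whose evaluation points satisfy
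$$
\|x^k-\ox\|\ge c\,100^{-k}\quad\mbox{for all }k\ge1.
$$

{\bf(i)} One-to-one mappings into $\R^2$ that have a Lipschitzian inverse and are metrically regular around their zero. Here $\|H\|$ satisfies {\rm(A2)} with $p=1$.

{\bf(ii)} Nonnegative Lipschitzian functions. Here {\rm(A1)} holds with $\theta=1$.
\end{Theorem}

\begin{proof}
Let $\omega$ be the odd increasing homeomorphism of $\R$ that equals $\exp(-2^{2+1/s})$ for $0<s\le1$ and has slope one for $s>1$. It is definable and Lipschitzian. We apply Lemma~\ref{adv} to the first coordinates of the evaluation points, so that
\begin{equation}\label{far}
|\psi(x_1^k)|\ge\omega(1/k).
\end{equation}

At each step we also {\em record} at most one number $s_k$ with $1/(2k)\le|s_k|\le3$, by a rule given below. Let $D_k$ be the polynomial from Lemma~\ref{muntz} for the points $|s_i|/3$ recorded before step $k$. On $[-3,3]$ define
$$
\Phi_k(s):=2c\sum_{i\le k}\pm\,100^{-i}D_i\big(|s|/3,(|s|/3)^{\sqrt2}\big),\qquad\Phi:=\lim_k\Phi_k.
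$$
The series $\sum\pm100^{-i}D_i$ converges uniformly on the bidisc, so $\Phi$ is definable. By Cauchy's estimates we can fix an absolute constant $c$ such that all $\Phi_k$ and $\Phi$ are bounded by $1/2$, have Lipschitz constant at most $1/2$, and satisfy $|\Phi-\Phi_k|\le1/(4k)$. Choose the $k$th sign so that $|x_2^k-\Phi_k(0)|\ge2c\,100^{-k}$. Then
\begin{equation}\label{miss}
|x^k_2-\Phi(0)|\ge c\,100^{-k},
\end{equation}
and $\Phi(s_k)=\Phi_k(s_k)$ whenever $s_k$ is recorded.

For (i), put
$$
H(x):=\big(s,\ x_2-\Phi(s)\big)\quad\mbox{with}\quad s:=\omega^{-1}(\psi(x_1))\in[-3,3].
$$
Its inverse $(s,y)\mapsto(\psi^{-1}(\omega(s)),y+\Phi(s))$ is Lipschitzian, and the range of $H$ contains a neighborhood of the origin. Record $s_k:=\omega^{-1}(\psi(x^k_1))$ at every step, which is allowed by \eqref{far}. Then $H(x^k)$ is determined at step $k$, so the construction is consistent.

For (ii), let $\chi$ and $\chi_k$ be the inverses of $\id+\Phi$ and $\id+\Phi_k$, and put
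$$
H(x):=\max\big\{|\psi(x_1)|,\ \omega(|\chi(x_2)|)\big\}.
$$
Let $s_k:=\chi_k(x^k_2)$. If $|s_k|\ge1/(2k)$, record it; then $\chi(x^k_2)=s_k$. Otherwise $|\chi(x_2^k)|\le|s_k|+2\sup|\Phi-\Phi_k|\le1/k$, and $H(x^k)=|\psi(x^k_1)|$ by \eqref{far}. Again $H(x^k)$ is determined at step $k$.

In both cases the only zero is $\ox=(\psi^{-1}(0),\Phi(0))$, and \eqref{miss} completes the proof.
\end{proof}

\section{Application to Nonsmooth Equations}

We now state the consequences for \eqref{eq}. Recall that $H$ is {\em metrically regular} around a zero $\ox$ if there is $\kappa>0$ with $\dist(x;H^{-1}(y))\le\kappa\|H(x)-y\|$ for all $(x,y)$ near $(\ox,0)$.

\begin{Corollary}\label{eqn} {\bf(metrically regular and H\"older subregular equations).}
Let $H\colon X\to\R^m$ be H\"older continuous and definable in $\Rae$. Suppose that it has a zero $\ox$ such that, for some $c>0$ and $p\ge1$,
$$
\|H(x)\|\ge c\,\dist\big(x;H^{-1}(0)\big)^p\quad\mbox{for all }x\in X\mbox{ near }\ox.
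$$
This holds with $p=1$ if $H$ is metrically regular around an interior zero $\ox$. Then Algorithm~{\rm\ref{main}}, applied to $\|H\|$, satisfies $\|H(x^N)\|^{1/N}\to0$. If $\ox$ is the only zero in $X$, then $\|x^N-\ox\|^{1/N}\to0$.
\end{Corollary}

\begin{proof}
The function $f=\|H\|$ is definable and satisfies (A1) and (A2). Apply Theorem~\ref{global}.
\end{proof}

Thus, for H\"older continuous definable mappings, metric regularity alone makes superlinear convergence possible, although \eqref{ex} shows that the iteration \eqref{gn} has to be replaced. By Theorem~\ref{lower}(i), mere continuity is not enough for any method based on values.

H\"older continuity is automatic in the spectral problems that motivated \cite{HKMP}. The roots of a monic polynomial are locally H\"older functions of its coefficients. Hence the spectral abscissa and the spectral radius of a matrix with H\"older continuous definable entries are definable and satisfy (A1). For such objectives only (A2) has to be checked.

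For a smaller class both assumptions are automatic. Let $\R_{\rm an}^{\R}$ be the structure generated by the globally subanalytic functions and all real powers.

\begin{Corollary}\label{pow} {\bf(subanalytic functions and real powers).}
Both conclusions of Theorem~{\rm\ref{global}} hold for every continuous $f\colon X\to\R$ definable in $\R_{\rm an}^{\R}$.
\end{Corollary}

\begin{proof}
This structure is contained in $\Rae$ and is polynomially bounded. The \L ojasiewicz inequalities for such structures \cite{DM} give (A1), and they give (A2) at every point of $\Omega$.
\end{proof}

\section{Concluding Remarks}

For problems definable in $\Rae$, H\"older continuity and a H\"older error bound suffice for superlinear convergence of the iterates from function values, and neither can be omitted. The proof replaces nonsingularity of a generalized derivative by a property that holds automatically under these assumptions: the directions that cannot be observed in a weighted box preserve a polynomial coordinate.

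Two questions remain open. First, Proposition~\ref{sector} is the only place where the convergence proof uses more than o-minimality and the definability of $\exp$. We have not proved Theorem~\ref{global} for arbitrary o-minimal structures, in which germs need not be analytic. Second, our argument gives no explicit superlinear rate and selects the cuts by enumeration. Choosing them adaptively from the observed singular values of $\hat J$ would be a first step toward a practical method.

\end{document}
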